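\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Bilateral Random Projections: A One-Vector Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random projections are a standard tool for low-rank approximation. Zhou and Tao build an approximation from bilateral random projections (BRP), and their main theorem bounds its spectral error. In this paper, we prove that theorem, with the same constants, by solving one linear equation for one vector. No auxiliary matrix inequality is needed. We then examine the power scheme. A $4\times4$ example shows that the deterministic bound stated for it is false. We prove that it holds up to a factor $3$, and that it holds as stated if the final matrix root is replaced by a projection.
\end{abstract}

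\section{Introduction}

\noindent The analysis of a randomized low-rank approximation usually starts from a deterministic bound, valid for almost every draw of the random matrix (see \cite[Section 4.4]{EKN} for a recent account). Two representative proofs of such bounds are those of Halko, Martinsson and Tropp \cite[Theorem 9.1]{HMT} and of Boutsidis, Drineas and Magdon-Ismail \cite[Lemma 3.1]{BDM}. The first passes to a smaller subspace, computes its projector block by block, and uses four auxiliary facts about projectors and positive semidefinite matrices. The second is the shortest we know. It constructs a competing approximation, invokes the optimality of the projection in spectral norm, expands the competitor's residual, and applies a Pythagorean inequality for matrices.

In this paper, we study the approximation of Zhou and Tao \cite{ZT},
\begin{equation}\label{E:L}
L=Y_1\left(A_2^TY_1\right)^{-1}Y_2^T,
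\end{equation}
which is built from bilateral random projections (BRP) $Y_1=XA_1$ and $Y_2=X^TA_2$ of a matrix $X$. Their main result is the deterministic error bound \cite[Theorem 1]{ZT}, from which their other four theorems are derived. They prove it by the first method. It also follows from the second, after a transposition and an identity for the pseudoinverse of a product. Palitta and Portaro \cite{PP} use this kind of reduction to the unilateral case.

We give a direct proof. The error $X-L$ sees only the part of a vector that is orthogonal to the columns of $Y_2$. This orthogonality is a linear equation, and solving it for the leading coordinates gives the theorem. Both earlier methods contain the cancellation $G_1G_1^\dagger=I$ that we use to solve the equation. What disappears is the work around it: there is no smaller subspace, block projector, competitor, optimality argument or matrix Pythagorean lemma.

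The viewpoint comes from another field. In optimal recovery it is classical that the worst error is attained on the kernel of the measurements. Hinrichs et al.\ \cite[Proposition 10]{HKNPU} bound random sections of ellipsoids by splitting a vector into a head and a tail and inverting the head block of the measurement matrix. Gu\'edon et al.\ \cite[Section 4.1]{GLTV} treat a kernel vector in this way for general convex bodies. Our contribution is to observe that this step, kept as an equality, is a complete proof of the BRP bound in its exact form.

As a supplement, we correct the deterministic bound for the power scheme \cite[Theorem 2]{ZT}. One family of small examples shows both that the main theorem is sharp and that the correction is necessary.

\section{BRP based low-rank approximation}

This section recalls the two algorithms of \cite{ZT}. Throughout, $X$ is a real $m\times n$ matrix with $m\geq n$, $r$ is the target rank, and $p\geq0$ is the oversampling. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\dagger$ for the pseudoinverse.

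\subsection{Closed form}

The algorithm draws an $n\times(r+p)$ matrix $A$ and computes
\[
A_2=XA,\qquad A_1=Y_2=X^TA_2=X^TXA,\qquad Y_1=XY_2 .
\]
(In \cite{ZT} the symbol $A_1$ is overwritten, and the $A_1$ in the theorems there is the initial draw $A$.) Since $A_2^TY_1=A_2^TXY_2=Y_2^TY_2$, formula (\ref{E:L}) reads
\begin{equation}\label{E:XP}
L=XP,\qquad P=Y_2\left(Y_2^TY_2\right)^{-1}Y_2^T,
\end{equation}
where $P$ is the orthogonal projector onto the range of $Y_2$. If $Y_2^TY_2$ is singular, we read the inverse as a pseudoinverse, and this description remains valid.

\subsection{Power scheme}

Let $q\geq1$ be an integer and $s=2q+1$. The power scheme runs the same algorithm on $\tilde X=(XX^T)^qX$. By (\ref{E:XP}) it obtains $\tilde L=\tilde X\tilde P$, where $\tilde P$ is the orthogonal projector onto the range of $\tilde X^T\tilde XA$. We consider two ways of returning to $X$:
\begin{equation}\label{E:power}
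L_{\rm root}=\tilde L^{1/s},\qquad L_{\rm proj}=X\tilde P .
\end{equation}
The root acts on the singular values and keeps the singular vectors. The output in \cite{ZT} is $L_{\rm root}$, while $L_{\rm proj}$ is the analogue of the output in \cite{HMT}.

\section{Approximation error bounds}

Let $\lambda_1\geq\dots\geq\lambda_n$ be the singular values of $X$, and let $1\leq r\leq n-1$. Split the thin SVD after its first $r$ terms:
\[
X=U\Lambda V^T=U_1\Lambda_1V_1^T+U_2\Lambda_2V_2^T .
\]
Put $G_1=V_1^TA$ and $G_2=V_2^TA$. We assume $\lambda_r>0$, which is implicit in \cite{ZT} because the bound contains $\Lambda_1^{-1}$.

\begin{theorem}\label{T:main}
{\rm\textbf{(Deterministic error bound)}} Suppose that $G_1$ has rank $r$, and let $F=\Lambda_2^2G_2G_1^\dagger\Lambda_1^{-1}$. Then the approximation (\ref{E:L}) satisfies
\[
\|X-L\|^2\leq\|F\|^2+\|\Lambda_2\|^2 .
\]
\end{theorem}

Section \ref{S:main} contains the proof.

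If $A$ is standard Gaussian, then so is the $r\times(r+p)$ matrix $G_1$, which therefore has rank $r$ almost surely. Thus Theorem \ref{T:main} contains \cite[Theorem 1]{ZT} in full, and the restriction $p\geq2$ made there is not needed.

The average and deviation bounds of \cite{ZT} come from inserting standard Gaussian estimates for $\|F\|$ into this theorem. We neither change nor repeat that step. The printed formulas should be used with care: for instance, $\|\Lambda_2^2\|_F^2=\sum_{i>r}\lambda_i^4$ is evaluated there as $\sum_{i>r}\lambda_i^2$.

\begin{theorem}\label{T:power}
{\rm\textbf{(Deterministic error bound, power scheme)}} Suppose that $G_1$ has rank $r$, and let
\[
\beta=\left(\left\|\Lambda_2^{2s}G_2G_1^\dagger\Lambda_1^{-s}\right\|^2+\left\|\Lambda_2^s\right\|^2\right)^{1/(2s)} .
\]
Then the approximations (\ref{E:power}) satisfy
\[
\|X-L_{\rm proj}\|\leq\beta,\qquad\|X-L_{\rm root}\|\leq3\beta .
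\]
\end{theorem}

Section \ref{S:power} contains the proof.

The claim of \cite[Theorem 2]{ZT} is $\|X-L_{\rm root}\|\leq\beta$. The argument given there bounds the error of $L_{\rm proj}$ instead, and Section \ref{S:examples} shows that the claim itself fails. We do not assert that the factor $3$ is optimal.

\section{Proofs of error bounds}

\subsection{Proof of Theorem \ref{T:main}}\label{S:main}

\begin{proof}
Take a unit vector $x$, and put $z=x-Px$ and $z_i=V_i^Tz$. Then $(X-L)x=Xz$ and $\|z_2\|\leq\|z\|\leq1$. Since $z$ is orthogonal to the columns of $Y_2=V\Lambda^2V^TA$,
\[
z_1^T\Lambda_1^2G_1+z_2^T\Lambda_2^2G_2=0 .
\]
Multiply on the right by $G_1^\dagger\Lambda_1^{-1}$. As $G_1G_1^\dagger=I$, this gives $\Lambda_1z_1=-F^Tz_2$. Hence
\[
\|Xz\|^2=\|\Lambda_1z_1\|^2+\|\Lambda_2z_2\|^2=\|F^Tz_2\|^2+\|\Lambda_2z_2\|^2\leq\|F\|^2+\|\Lambda_2\|^2 .\qedhere
\]
\end{proof}

Nothing is lost before the last inequality, so known variants of the bound follow from the same lines.

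\begin{itemize}
\item The proof establishes the identity
\[
X-L=\left(U_2\Lambda_2-U_1F^T\right)V_2^T(I-P).
\]
Since $\|V_2^T(I-P)\|\leq1$, the theorem also holds in the Frobenius norm.

\item Using $\|\Lambda_2z_2\|^2\leq\lambda_{r+1}^2(1-\|z_1\|^2)$ in the last step replaces $F$ by $F(I-\lambda_{r+1}^2\Lambda_1^{-2})^{1/2}$. This is one of the refined bounds of Diouane et al.\ \cite[Theorem 3.8]{DGSV}.

\item If $P$ projects instead onto the range of a unilateral sketch $X^T\Omega$, the equation becomes $z_1^T\Lambda_1\Omega_1+z_2^T\Lambda_2\Omega_2=0$ with $\Omega_i=U_i^T\Omega$. When $\Omega_1$ has rank $r$, the same proof applies with $F=\Lambda_2\Omega_2\Omega_1^\dagger$. This is \cite[Theorem 9.1]{HMT} for $X^T$.
\end{itemize}

\subsection{Proof of Theorem \ref{T:power}}\label{S:power}

The bound for $L_{\rm root}$ needs one lemma. Estimates of this type are known for all H\"older functions, and approximation by operator Lipschitz functions is the usual way to prove them \cite{AP}. We include a proof to obtain an explicit constant.

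\begin{lemma}\label{L:root}
Let $0<\theta<1$ and $f(t)={\rm sgn}(t)|t|^\theta$. For real symmetric matrices $S$ and $T$ of the same size, $\|f(S)-f(T)\|\leq3\|S-T\|^\theta$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|S-T\|=1$. Let $a=(1-\theta)/2$ and $g(t)=t(1+t^2)^{-a}$. On $[0,1]$ we have $0\leq g\leq f\leq1$. For $t\geq1$,
\[
0\leq f(t)-g(t)=t^\theta\left(1-(1+t^{-2})^{-a}\right)\leq a\,t^{\theta-2}\leq1 .
\]
Both functions are odd, so $|f-g|\leq1$ on $\mathbb R$. It therefore suffices to show that $\|g(S)-g(T)\|\leq1$.

Choose $c_a>0$ so that the measure $d\mu(u)=c_au^{-a}du$ on $(0,\infty)$ satisfies $\int(1+u)^{-1}d\mu(u)=1$. Rescaling $u$ gives $\int(y+u)^{-1}d\mu(u)=y^{-a}$ for $y>0$. With $y=1+t^2$ and $w=\sqrt{1+u}$, we obtain
\[
g(t)=\frac12\int\left(\frac1{t+iw}+\frac1{t-iw}\right)d\mu(u).
\]
For either sign, the matrix
\[
(S\pm iwI)^{-1}-(T\pm iwI)^{-1}=(S\pm iwI)^{-1}(T-S)(T\pm iwI)^{-1}
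\]
has norm at most $w^{-2}=(1+u)^{-1}$. Integration gives $\|g(S)-g(T)\|\leq1$.
\end{proof}

We now deduce the theorem.

\begin{proof}
Theorem \ref{T:main}, applied to $\tilde X=U\Lambda^sV^T$, gives $\|\tilde X-\tilde L\|\leq\beta^s$.

For a unit vector $x$, put $y=V^T(x-\tilde Px)$. Since $\|y\|\leq1$, H\"older's inequality gives
\[
\|(X-L_{\rm proj})x\|^2=\sum_j\lambda_j^2y_j^2\leq\Big(\sum_j\lambda_j^{2s}y_j^2\Big)^{1/s}=\|(\tilde X-\tilde L)x\|^{2/s}\leq\beta^2 .
\]
This proves the first bound. It is the convexity argument behind \cite[Proposition 8.6]{HMT}.

For a matrix $B$, let $D(B)=\left[\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right]$. If $B=\sum_j\sigma_ju_jv_j^T$ is a compact SVD, the nonzero eigenvalues of $D(B)$ are $\pm\sigma_j$, with eigenvectors $(u_j,\pm v_j)$. Hence $\|D(B)\|=\|B\|$, and $f(D(B))=D(B^{1/s})$ when $\theta=1/s$. Lemma \ref{L:root} with $S=D(\tilde X)$ and $T=D(\tilde L)$ yields
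\[
\|X-L_{\rm root}\|\leq3\|\tilde X-\tilde L\|^{1/s}\leq3\beta .\qedhere
\]
\end{proof}

\section{Study of examples}\label{S:examples}

Both examples can be checked by hand. They have $m=n=4$, $r=1$ and $p=2$, and $e_1,\dots,e_4$ denotes the standard basis.

We first test the sharpness of Theorem \ref{T:main}. For $\lambda>1$ and $c\geq0$, let
\[
X={\rm diag}(\lambda,1,1,1),\qquad A=[\,e_1+\lambda c\,e_2,\ e_3,\ e_4\,].
\]
Then $\|F\|=c$, so the bound equals $c^2+1$. The kernel of $Y_2^T$ is spanned by $(-c,\lambda,0,0)^T$, and therefore
\[
\|X-L\|^2=\frac{\lambda^2}{\lambda^2+c^2}\,(c^2+1).
\]
This tends to the bound as $\lambda\to\infty$, for every $c$.

We then test the power scheme. Let $q\geq10$, so that $s\geq21$, and take
\[
X={\rm diag}(b,1,1,1),\quad b=2^{1/s},\qquad A=[\,e_1+4e_2,\ e_3,\ e_4\,].
\]
The pair $(\tilde X,A)$ is the previous example with $\lambda=c=2$, so $\beta^2=5^{1/s}<1.08$. Define the unit vectors
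\[
u=\frac{2e_1+e_2}{\sqrt5},\qquad v=\frac{e_1+e_2}{\sqrt2},\qquad y=\frac{e_1-e_2}{\sqrt2}.
\]
The range of $\tilde P$ is spanned by $v,e_3,e_4$, and $\tilde Xv=\sqrt{5/2}\,u$. Thus
\[
L_{\rm root}=\sigma uv^T+e_3e_3^T+e_4e_4^T,\qquad\sigma=(5/2)^{1/(2s)},
\]
and
\[
(X-L_{\rm root})^Ty=\frac{b+1}2\,y-\left(\frac{\sigma}{\sqrt{10}}-\frac{b-1}2\right)v .
\]
We have $\sigma\geq1$ and $1\leq b\leq1+1/s$. The coefficient of $y$ is therefore at least $1$, and the bracket is at least $1/\sqrt{10}-1/42>0.29$. Since $y\perp v$,
\[
\|X-L_{\rm root}\|^2>1+0.29^2>1.08>\beta^2 .
\]
Near this $A$, the matrices $\tilde X^T\tilde XA$ and $G_1$ have full rank, so the error and $\beta$ are both continuous in $A$. The bound $\|X-L_{\rm root}\|\leq\beta$ thus fails with positive probability for a standard Gaussian $A$.

\section{Conclusion}

In this paper, we derived the deterministic error bound for BRP from a single equation: a vector orthogonal to the columns of $Y_2$ satisfies $\Lambda_1z_1=-F^Tz_2$. The proof uses no auxiliary result, keeps the sharp constants, and also gives the classical unilateral bound. For the power scheme, the bound stated in \cite{ZT} is valid for the projected approximation, and valid up to a factor $3$ for the approximation defined by a matrix root.

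\end{document}
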